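# Topologies with Unique Multi-Source Multi-Sink Nash Flows Over Time under Varying Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sering and Skutella extended Nash flows over time in the deterministic queuing model to several sources and sinks, assuming that each sink receives a fixed share of the flow. We let the shares vary and determine exactly on which network topologies the equilibrium arrival times are always unique. A topology is a directed graph together with all its subdivisions, and any node may be a sink. Sources have no entering arcs and, if there are several, one leaving arc each. There is a single obstruction, which we call a trident. Without a trident, arrival times are unique for all capacities, transit times and measurable shares. With a trident, subdividing three arcs once yields an instance with two smooth equilibria whose arrival times stay apart forever, although the shares are smooth and as close to constant as desired. For acyclic networks and for networks of two-way streets, uniqueness therefore holds precisely if merging the sources leaves a cactus. It already fails on three parallel routes of two arcs each.

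## 1 Introduction

Dynamic traffic models are used to predict when travelers reach their destinations. Such a prediction is well defined only if all equilibria agree on it. We study this question for travelers who may choose where to enter the network and whose mix of destinations changes during the day.

**Nash flows over time with several terminals.** In the deterministic queuing model, an arc has a transit time and a capacity, and excess flow waits in a first-in-first-out queue. For one source and one sink, Koch and Skutella [6] described the derivatives of Nash flows over time by thin flows with resetting. Cominetti, Correa and Larré [3] proved existence and, for piecewise constant inflow, uniqueness of the arrival times among right-continuous equilibria. For constant inflow, Olver, Sering and Vargas Koch [13] removed the regularity assumption. The main scenario they have to exclude is a trajectory that spirals out of a point.

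Sering and Skutella [14] allow several sources and sinks. All particles wait in one common order in front of the sources, and a fixed share of each particle is bound for each sink. One reason they give for this design is to obtain unique arrival times. Because the shares are fixed, they can be encoded in the capacities of arcs into a super sink, which reduces the problem to a single sink.

**Uniqueness and network topology.** With several origin-destination pairs, dynamic equilibria need not be unique, as shown by Iryo [4]. Mounce and Smith [12] discuss the lack of monotonicity of route costs that makes uniqueness hard to prove. Iryo and Smith [5] give a uniqueness theorem for unidirectional networks, a class that includes networks with one origin.

For static congestion games with user-specific costs, Milchtaich [11] characterized the two-terminal topologies with unique equilibria, and Meunier and Pradeau [10] studied several origin-destination pairs. For flows over time, the topologies free of Braess's paradox were characterized by Macko, Larson and Steskal [8] and Chen, Deng and Wang [2]. We know of no corresponding characterization for uniqueness.

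**Our contribution.** We let the shares in the model of [14] depend on the particle and give such a characterization (Theorem 12). It concerns graphs up to subdivision, with sinks allowed at any node. Sources have no entering arcs and, if there are several, one leaving arc each. The only obstruction to uniqueness is a *trident*: three arcs leading from a forest rooted at the sources into a disjoint out-tree, one of them into its root.

Without a trident, arrival times are unique for arbitrary measurable shares, and no regularity of the equilibria is needed. With a trident, uniqueness fails for shares that are $C^\infty$, eventually constant, and arbitrarily close to constant in any given $C^k$-norm. Both equilibria that we construct are smooth as well. Hence a uniqueness theorem that covers all networks with one origin has to ask for more than smoothness of the demands and of the equilibria.

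The counterexamples use an idea of Mandelbaum [9] from the theory of Skorokhod problems: construct the difference of two solutions first, and then split it into positive and negative parts. See also Bernard and El Kharroubi [1], Stewart [15] for smooth data, and Krejčí and Vladimirov [7] for the role of oblique projections. What we add is an amplifying mechanism that fits into every trident, and a maximum principle showing that there is no other source of non-uniqueness.

**Outline.** Section 2 describes the setting informally, and Section 3 gives the definitions. Section 4 proves uniqueness in the absence of tridents. Section 5 constructs the counterexamples and states the characterization. Detailed proofs are in the appendix.

## 2 Settings for Routing Games with Varying Demands

Think of a line of travelers waiting to enter a road network. Each of them may use any entrance but has a fixed destination. In [14] all parts of the line have the same composition. Here the composition may change along the line. With one entrance, this is the usual assignment problem with one origin and time-dependent demands.

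A road map does not show where a road narrows or where travelers leave it. We therefore regard an arc as a road that may consist of several sections, with possible destinations in between, and ask which maps guarantee unique arrival times. The sections matter. A bundle of parallel arcs has unique arrival times (Lemma 15), but the network in Figure 1 does not.

```
             19          18
         +--------> a --------+
         |   90           1   v
     s --+--------> b ------> p
         |   90           1   ^
         +--------> c --------+
```

*Figure 1: Three routes with their capacities. All transit times are zero, the inflow rate is 200, and every node is a sink.*

The reason is that a route with two queues has a memory. The first queue can store a deviation while the second one passes a deviation on to another route. With two routes, this never pushes the difference in cumulative route flows beyond its previous extremes. With three routes, the upper route in Figure 1 can act as a pump. It builds up deviations of opposite signs at $b$ and $c$, and these reinforce its own oscillation. If the demands run this pump infinitely often near time zero, two equilibria emerge from the same empty network.

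## 3 Flow Dynamics

Let $G=(V,E)$ be a directed graph without loops, possibly with parallel arcs, and let $s_1,\dots,s_n$ be its sources. We assume throughout that

- every node is reachable from a source,
- no arc enters a source, and
- if $n\ge2$, exactly one arc leaves each source.

The last two conditions can be met by attaching each source through an access arc. Our results then refer to the graph that includes these arcs.

An *instance* on $G$ consists of capacities $\nu_e>0$, transit times $\tau_e\ge0$ with positive sum on every directed cycle, inflow rates $r_i>0$, and a *demand profile*. The latter is a family of measurable functions $d_v\colon\mathbb R_{\ge0}\to[0,1]$, $v\in V$, with $\sum_v d_v=1$. Here $d_v(\phi)$ is the share of particle $\phi$ bound for $v$. We put $D_v(\phi)=\int_0^\phi d_v$ and call $v$ a *sink* if $D_v\not\equiv0$.

**Flows over time.** Each arc $e$ has a nonnegative, measurable, locally bounded inflow rate with integral $F_e^+$. By the standard formula for a point queue (see [3]), flow entering $e$ at time $\theta$ leaves it at time

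$$T_e(\theta)=\tau_e+\max_{0\le\vartheta\le\theta}\Big(\vartheta+\frac{F^+_e(\theta)-F^+_e(\vartheta)}{\nu_e}\Big).$$

An *inflow distribution* consists of measurable functions $f_i\ge0$ with $\sum_if_i=1$. Its integral $F_i(\phi)$ is the amount of flow up to particle $\phi$ that enters at $s_i$. The *earliest arrival times*, or *labels*, are the unique solution of

$$\ell_{s_i}(\phi)=F_i(\phi)/r_i,\qquad \ell_v(\phi)=\min_{e=uv}T_e(\ell_u(\phi))\quad\text{for all other }v. \tag{1}$$

They are nondecreasing and locally Lipschitz. For $e=uv$ let

$$x_e(\phi)=F_e^+(\ell_u(\phi)),\qquad y_e(\phi)=T_e(\ell_u(\phi)).$$

**Current shortest paths network.** Let $G^+$ arise from $G$ by adding a node $s_0$ with $\ell_{s_0}\equiv0$ and *source arcs* $e=s_0s_i$ with $\tau_e=0$, $\nu_e=r_i$, $x_e=F_i$ and $y_e=\ell_{s_i}$. An arc $e=uv$ of $G^+$ is *active* for $\phi$ if $y_e(\phi)=\ell_v(\phi)$. The active arcs form the *current shortest paths network* $H_\phi$. It is acyclic, because cycles have positive transit time. It is also *rooted*, by which we mean that it contains all nodes and each of them is reachable from $s_0$.

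**Definition 1 (Nash flow over time).** Arc inflows and an inflow distribution form a *Nash flow over time* with demand profile $d$ if $x(0)=0$ and, in $G^+$,

$$\sum_{e\in\delta^-(v)}x_e(\phi)-\sum_{e\in\delta^+(v)}x_e(\phi)=D_v(\phi)\quad\text{for all }v\in V\text{ and all }\phi, \tag{D}$$

$$x_e'(\phi)=0\quad\text{for every arc }e\text{ and almost all }\phi\text{ for which }e\text{ is not active.} \tag{N}$$

Thus $x'(\phi)$ decomposes into fastest paths that deliver the share $d_v(\phi)$ to each $v$. For constant shares this is the notion of [14], written in terms of the underlying static flow. We do not require the $F_i$ to be unbounded, although they are in our examples.

We use the dynamics only through two standard identities.

**Lemma 2.** *In a Nash flow over time, every arc $e=uv$ of $G^+$ satisfies*

$$y_e(\phi)-\frac{x_e(\phi)}{\nu_e}=\max_{0\le\psi\le\phi}\Big(\ell_u(\psi)+\tau_e-\frac{x_e(\psi)}{\nu_e}\Big), \tag{2}$$

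$$y_e(\phi)=\max\{\ell_v(\phi),\,\ell_u(\phi)+\tau_e\}. \tag{3}$$

[Proof in B.1.] By (3), the labels of a particle determine its exit times and its active arcs.

**Topologies.** A *subdivision* of $G$ replaces arcs by directed paths through new nodes. The graph $G$ itself counts as a subdivision.

**Definition 3 (Uniqueness property).** The graph $G$ has the *uniqueness property* if, in every instance on every subdivision of $G$, all Nash flows over time have the same labels.

**Definition 4 (Trident).** A *trident* in $G$ consists of disjoint node sets $A$ and $B$ and three distinct arcs $e_0,e_1,e_2$ from $A$ to $B$ such that

1. $A$ contains all sources, and every node of $A$ is reachable from a source within $A$;
2. every node of $B$ is reachable within $B$ from the head $p$ of $e_0$.

Three parallel arcs leaving the source form a trident. So do the access arcs of three sources that meet in one node. The Wheatstone network also contains one.

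## 4 Networks without Tridents

A *cactus* is a connected graph in which every edge lies on at most one cycle. For directed graphs the term refers to the underlying undirected multigraph.

**Lemma 5.** *If $G$ has no trident, then every rooted acyclic subgraph of $G^+$ is a cactus.*

The proof adds the nodes in topological order and inspects the first one that destroys the cactus structure. [See B.2.]

The next theorem holds on every graph.

**Theorem 6.** *Suppose an instance has a Nash flow over time for which $H_\phi$ is a cactus for every $\phi$. Then all Nash flows over time of this instance have the same labels.*

The essential case is a cycle of the cactus, which consists of two routes with common end nodes. Two equilibria differ there by a single function $\xi$, the additional flow that the first equilibrium has sent along the first route. When $\xi$ reaches a new maximum, that route is at least as slow in the first equilibrium as in the second, and the reverse holds for the other route. This is compatible with the route choices only if neither route has a queue, and then the labels agree. [Detailed proof in B.3.]

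**Corollary 7.** *If $G$ has no trident, then $G$ has the uniqueness property.*

*Proof.* Consider a network $H_\phi$ in a subdivision of $G$. Each subdividing node has only one entering arc, so this arc is active. Hence $H_\phi$ arises from a rooted acyclic subgraph of $G^+$ by subdividing arcs and attaching pendant paths. It is a cactus by Lemma 5, and Theorem 6 applies. ∎

## 5 Networks with Tridents

Now let $G$ contain a trident. If $A\cup B\ne V$, some arc leads from $A\cup B$ to an outside node, and we add this node to the set containing the tail. So we may assume $A\cup B=V$.

Fix a spanning forest of $A$ consisting of out-trees rooted at the sources, and a spanning out-tree of $B$ rooted at $p$. We call their arcs *tree arcs*. For $j=0,1,2$, let $\sigma_j$ be the source whose tree contains the tail of $e_j$, and let $w_j$ be the head of $e_j$. Thus $w_0=p$. Number the sources so that $\sigma_0=s_1$.

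**The instance.** Let $G'$ arise by subdividing $e_0,e_1,e_2$ by new nodes $a,b,c$. The six new arcs have transit time $0$ and the capacities below. Tree arcs have transit time $0$ and capacity $200$. All other arcs have capacity $1$ and a large transit time $L$. Every source has inflow rate $r\ge200$. Both $L$ and $r$ are fixed later.

In our equilibria all nodes of a tree have the same label as its root. It therefore suffices to specify labels on $W=\{s_1,\dots,s_n,a,p,b,c\}$. The cumulative flows on the six new arcs have the following form, with nondecreasing functions $m_1,\dots,m_4$.

| | capacity of first arc | flow on first arc | capacity of second arc | flow on second arc |
|---|---|---|---|---|
| $e_0$, via $a$ | $19$ | $19\ell_a-m_1$ | $18$ | $18\ell_p-m_2$ |
| $e_1$, via $b$ | $90$ | $90\ell_b$ | $1$ | $m_3$ |
| $e_2$, via $c$ | $90$ | $90\ell_c$ | $1$ | $m_4$ |

The functions $m_1,m_2$ measure unused capacity and may grow only while the respective queue is empty. The functions $m_3,m_4$ may grow only while the respective arc is active. To express this, define the $n+3$ *gaps* of a vector $\ell\in\mathbb R^W$:

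$$Z_1\ell=\ell_a-\ell_{s_1},\quad Z_2\ell=\ell_p-\ell_a,\quad Z_3\ell=\ell_b-\ell_p,\quad Z_4\ell=\ell_c-\ell_p,$$

$$Z_{3+i}\ell=\ell_{s_1}-\ell_{s_i}\quad(i=2,\dots,n).$$

We will keep all gaps nonnegative and let $m_i$ grow only when $Z_i\ell=0$.

**Differences of two solutions.** Suppose $m$ changes by $\xi\in\mathbb R^4$. The net inflows into $a$, $b$, $c$, the set $B$ and the source trees stay the same if the labels change by the vector $\Delta(\xi)\in\mathbb R^W$ given by

$$19\Delta_a=\xi_1-\xi_3-\xi_4,\quad 18\Delta_p=\xi_2-\xi_3-\xi_4,\quad 90\Delta_b=\xi_3,\quad 90\Delta_c=\xi_4,$$

$$r\Delta_{s_i}=-[\sigma_0=s_i](\xi_3+\xi_4)+[\sigma_1=s_i]\,\xi_3+[\sigma_2=s_i]\,\xi_4. \tag{4}$$

Brackets denote indicators. Note that $\sum_i\Delta_{s_i}=0$ and that $\xi\mapsto(\Delta_a,\Delta_p,\Delta_b,\Delta_c)$ is a bijection.

For $i=1,\dots,4$, the coefficient of $\xi_i$ in $Z_i\Delta(\xi)$ is positive; the values are $\frac1{19},\frac1{18},\frac1{15},\frac1{15}$. Let $\Pi_i$ be the linear map that changes only $\xi_i$ and makes $Z_i\Delta(\xi)$ vanish. Let $\Pi$ be the composition of these maps in the order $2,1,3,4,2,1,4,3$.

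**Lemma 8.** *If $n=1$, then $\Pi$ has the eigenvalue $100/81$. If $n\ge2$ and $r$ is large enough, then $\Pi$ has an eigenvalue of modulus greater than $1$.*

*Proof.* For $n=1$ we have $\Delta_{s_1}=0$. In the coordinates $(\Delta_a,\Delta_p,\Delta_b,\Delta_c)$ the maps act as follows.

- $\Pi_1$ sets $\Delta_a$ to $0$.
- $\Pi_2$ sets $\Delta_p$ to $\Delta_a$.
- $\Pi_3$ sets both $\Delta_p$ and $\Delta_b$ to $(\Delta_p+5\Delta_b)/6$, and changes $\Delta_a$ by $18/19$ times the change of $\Delta_p$.
- $\Pi_4$ does the same with $c$ in place of $b$.

This gives the following orbit.

| after | $\Delta_a$ | $\Delta_p$ | $\Delta_b$ | $\Delta_c$ |
|---|---|---|---|---|
| start | $405$ | $63$ | $63$ | $-108$ |
| $\Pi_2$ | $405$ | $405$ | $63$ | $-108$ |
| $\Pi_1$ | $0$ | $405$ | $63$ | $-108$ |
| $\Pi_3$ | $-270$ | $120$ | $120$ | $-108$ |
| $\Pi_4$ | $-450$ | $-70$ | $120$ | $-70$ |
| $\Pi_2$ | $-450$ | $-450$ | $120$ | $-70$ |
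| $\Pi_1$ | $0$ | $-450$ | $120$ | $-70$ |
| $\Pi_4$ | $300$ | $-400/3$ | $120$ | $-400/3$ |
| $\Pi_3$ | $500$ | $700/9$ | $700/9$ | $-400/3$ |

The last row is $100/81$ times the first. For $n\ge2$, only $\Pi_1$ depends on $r$, and it converges to the map above as $r\to\infty$. The claim follows from the continuity of the spectral radius. ∎

Fix such an $r$, with $r=200$ if $n=1$. Fix also an eigenvector of $\Pi$ for an eigenvalue of modulus greater than $1$, chosen so that its real part $\xi^*$ is nonzero.

**Constructing two Nash flows.** Followed backwards, the orbit of $\xi^*$ spirals into the origin. Splitting it into positive and negative parts yields two solutions of the complementarity conditions. We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$, componentwise for vectors.

**Lemma 9.** *For every $\Theta>0$ there are $C^\infty$ functions $m,\tilde m\colon[0,\infty)\to\mathbb R^4$ and $z,\tilde z\colon[0,\infty)\to\mathbb R^{n+3}$, zero at $0$ and constant on $[\Theta,\infty)$, with the following properties.*

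1. *The function $\xi=m-\tilde m$ satisfies $\xi(\Theta)=\xi^*$, $z=(Z\Delta(\xi))^+$ and $\tilde z=(Z\Delta(\xi))^-$.*
2. *Both $m$ and $\tilde m$ are nondecreasing, and $m_i'z_i=\tilde m_i'\tilde z_i=0$ for $i=1,\dots,4$.*
3. *For each $j\ge0$, the $j$-th derivatives of all four functions are bounded by $c_j\Theta^{-j}$, where $c_j$ does not depend on $\Theta$.*

[Proof in B.4.] We use $z$ and $\tilde z$ as the gaps of two label vectors and read off the demands from flow conservation. By (4), both solutions lead to the same demands.

**Theorem 10.** *Let $G$ contain a trident, and let $G'$ arise by subdividing its three arcs once. There are capacities, transit times and inflow rates on $G'$, a constant demand profile $d^\circ$, and a number $\gamma>0$ with the following property. For all $k\in\mathbb N$ and $\varepsilon>0$ there is a $C^\infty$ demand profile $d$ such that*

1. *$\|d-d^\circ\|_{C^k}\le\varepsilon$, and $d(\phi)=d^\circ$ for all large $\phi$;*
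2. *there are two Nash flows over time with profile $d$ whose labels and cumulative flows are $C^\infty$, and whose labels at some sink differ by $\gamma$ for all large $\phi$.*

[Detailed proof in B.5.] For Figure 1 the outcome is explicit.

**Corollary 11.** *Consider the network in Figure 1. For every $\kappa>0$ there are smooth demand profiles, arbitrarily close to a constant one in any given $C^k$-norm, that admit two Nash flows over time. In these flows, all sufficiently late particles have travel times from $s$ to $(a,p,b,c)$ equal to*

$$\kappa\,(405,405,405,405)\qquad\text{and}\qquad\kappa\,(0,342,342,513),$$

*respectively.*

*Proof.* Apply the construction to three parallel arcs from $s$ to $p$, with $\xi^*$ corresponding to $\kappa$ times the first row of the orbit. Then $Z\Delta(\xi^*)=\kappa(405,-342,0,-171)$. The final gaps are therefore $\kappa(405,0,0,0)$ and $\kappa(0,342,0,171)$. ∎

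Two features of the example are only conveniences. First, giving every arc in Figure 1 transit time $1$ merely shifts each label by a constant. Second, the demand at a source can be moved to a new node that subdivides a leaving arc, if the first section has transit time $0$ and large capacity.

**The characterization.** Call $G$ *two-way* if the arcs that do not leave a source are grouped into antiparallel pairs. Its *street graph* has one undirected edge for each pair and one for each remaining arc of $G^+$.

**Theorem 12.** *Let $G$ satisfy the assumptions of Section 3. Then $G$ has the uniqueness property if, and only if, it contains no trident. If $G$ is acyclic, this holds exactly when $G^+$ is a cactus. If $G$ is two-way, it holds exactly when its street graph is a cactus.*

The first statement combines Corollary 7 and Theorem 10. [See B.6 for the other two.] Merging the sources into one node instead of adding $s_0$ gives the same cactus condition. For example, a two-way ring road with one entrance has the uniqueness property, but a second entrance destroys it.

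## 6 Conclusion and Outlook

Once the shares in the model of [14] may vary, uniqueness of the arrival times is guaranteed exactly on the trident-free topologies. On all other topologies, neither smoothness nor closeness to constant shares restores it.

The characterization treats all subdivisions and all placements of sinks at once. We have not classified individual graphs or graphs with a prescribed set of sinks, and we have not addressed existence for general profiles. Our profiles oscillate infinitely often and are tailored to the network, so it would be interesting to know whether generic profiles have unique arrival times. Finally, Theorem 12 gives a linear-time test for acyclic and two-way networks, while we leave open the complexity of finding a trident in a general directed graph.

## References

[1] A. Bernard and A. El Kharroubi. Régulations déterministes et stochastiques dans le premier orthant de $\mathbb R^n$. *Stochastics and Stochastics Reports*, 34:149–167, 1991.

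[2] X. Chen, X. Deng, and C. Wang. Network topology that excludes Braess's paradox and maintains monotonicity in flows over time. arXiv:2609.32738, 2026.

[3] R. Cominetti, J. Correa, and O. Larré. Dynamic equilibria in fluid queueing networks. *Operations Research*, 63:21–34, 2015.

[4] T. Iryo. Multiple equilibria in a dynamic traffic network. *Transportation Research Part B*, 45:867–879, 2011.

[5] T. Iryo and M. J. Smith. On the uniqueness of equilibrated dynamic traffic flow patterns in unidirectional networks. *Transportation Research Part B*, 117:757–773, 2018.

[6] R. Koch and M. Skutella. Nash equilibria and the price of anarchy for flows over time. *Theory of Computing Systems*, 49:71–97, 2011.

[7] P. Krejčí and A. Vladimirov. Lipschitz continuity of polyhedral Skorokhod maps. *Zeitschrift für Analysis und ihre Anwendungen*, 20:817–844, 2001.

[8] M. Macko, K. Larson, and Ľ. Steskal. Braess's paradox for flows over time. *Theory of Computing Systems*, 53:86–106, 2013.

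[9] A. Mandelbaum. The dynamic complementarity problem. Unpublished manuscript, 1989.

[10] F. Meunier and T. Pradeau. The uniqueness property for networks with several origin-destination pairs. *European Journal of Operational Research*, 237:245–256, 2014.

[11] I. Milchtaich. Topological conditions for uniqueness of equilibrium in networks. *Mathematics of Operations Research*, 30:225–244, 2005.

[12] R. Mounce and M. Smith. Uniqueness of equilibrium in steady state and dynamic traffic networks. In *Transportation and Traffic Theory 2007*, pages 281–299. Elsevier, 2007.

[13] N. Olver, L. Sering, and L. Vargas Koch. Continuity, uniqueness and long-term behavior of Nash flows over time. In *FOCS 2021*. arXiv:2111.06877.

[14] L. Sering and M. Skutella. Multi-source multi-sink Nash flows over time. In *ATMOS 2018*. arXiv:1807.01098.

[15] D. E. Stewart. Uniqueness for solutions of differential complementarity problems. *Mathematical Programming*, 118:327–345, 2009.

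## A Additional Lemmas

### A.1 Structure of rooted cacti

Let $C$ be a cycle of a cactus. Deleting the edges of $C$ leaves one component $K_v$ for each node $v$ of $C$. Indeed, a further path between two nodes of $C$ would put some edge of $C$ on a second cycle.

**Lemma 13.** *Let $H$ be a rooted acyclic cactus. The head of a bridge has no other entering arc. Every cycle $C$ of the underlying graph consists of two directed paths from a node $\rho$ to a node $w$, and all arcs entering nodes of $C$ other than $\rho$ belong to $C$.*

*Proof.* The side of a bridge that does not contain $s_0$ can be reached only through the bridge. So it contains the head, and all its nodes are reachable from the head. A second arc into the head would close a directed cycle.

For a cycle $C$, let $s_0\in K_\rho$. If $v\neq\rho$ lies on $C$, then all nodes of $K_v$ are reachable from $v$. Hence no arc of $K_v$ enters $v$, and so some arc of $C$ does. All nodes of $C$ are reachable from $\rho$, so no arc of $C$ enters $\rho$. Since $C$ has as many arcs as nodes, exactly one node $w$ is entered by two of its arcs. Tracing both arcs back to $\rho$ gives the two paths. ∎

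### A.2 Verifying an equilibrium

Consider $C^1$ functions $\ell_v$ for $v\in V$ and $x_e$ for the arcs of $G^+$, all vanishing at $0$, and put $\ell_{s_0}\equiv0$. Suppose that each $\ell_v'$, $v\in V$, lies between two positive constants and that each $x_e'$ is nonnegative and bounded. Call an arc $e=uv$

- a *bottleneck* if $\tau_e=0$, $\ell_v\ge\ell_u$, and the function $\nu_e\ell_v-x_e$ is nondecreasing with derivative zero wherever $\ell_v>\ell_u$;
- *uncongested* if $x_e'\le\nu_e\ell_u'$, $\ell_v\le\ell_u+\tau_e$, and $x_e'=0$ wherever $\ell_v<\ell_u+\tau_e$.

**Lemma 14.** *Suppose that (D) holds, that $x_e=r_i\ell_{s_i}$ for each source arc $e=s_0s_i$, and that every arc of $G$ is a bottleneck or uncongested. Suppose also that every node other than a source is entered by a bottleneck or by an uncongested arc with $\ell_v\equiv\ell_u+\tau_e$. Then $\ell$ and $x$ are the labels and cumulative flows of a Nash flow over time.*

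*Proof.* Put $F_i=r_i\ell_{s_i}$, and define $F_e^+$ by $F_e^+\circ\ell_u=x_e$. Summing (D) gives $\sum_iF_i(\phi)=\phi$, so the $F_i$ come from an inflow distribution. Substituting $\vartheta=\ell_u(\psi)$ in the definition of $T_e$ shows that (2) holds with $y_e=T_e\circ\ell_u$.

For an uncongested arc, the maximum in (2) is attained at $\psi=\phi$. Hence $y_e=\ell_u+\tau_e$.

For a bottleneck, put $\iota=\ell_v-x_e/\nu_e$. The term maximized in (2) is $\iota(\psi)-(\ell_v-\ell_u)(\psi)\le\iota(\phi)$. Equality holds at the last $\psi\le\phi$ with $\ell_v(\psi)=\ell_u(\psi)$, because $\iota$ is constant on $[\psi,\phi]$. Hence $y_e=\ell_v$.

It follows that $\ell$ solves (1) and that (N) holds. ∎

### A.3 Parallel arcs

The following simple fact shows why Definition 3 refers to subdivisions.

**Lemma 15.** *If $G$ consists of parallel arcs from a source $s$ to a node $t$, then in every instance on $G$ itself all Nash flows over time have the same labels.*

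*Proof.* The label $\ell_s(\phi)=\phi/r_1$ is the same in all flows. Suppose two Nash flows satisfy $\ell_t(\alpha)=\tilde\ell_t(\alpha)$ and $\ell_t>\tilde\ell_t$ on $(\alpha,\beta]$. By (3), the function $\sum_e\nu_e(y_e-\tilde y_e)$ is zero at $\alpha$ and positive at $\beta$. Since $\sum_ex_e=\sum_e\tilde x_e$, it equals $\sum_e\nu_e(\iota_e-\tilde\iota_e)$, where $\iota_e=y_e-x_e/\nu_e$ and $\tilde\iota_e$ is defined likewise.

By (2), the functions $\iota_e$ and $\tilde\iota_e$ are nondecreasing, and $\iota_e'=0$ wherever $y_e>\ell_s+\tau_e$. At all other particles of $(\alpha,\beta]$ we have $\tilde\ell_t<\ell_t\le\ell_s+\tau_e$. There $e$ is inactive in the second flow, and so $\tilde\iota_e'=\ell_s'\ge\iota_e'$ almost everywhere. The sum is therefore nonincreasing, a contradiction. ∎

## B Proofs

### B.1 Proof of Lemma 2

For source arcs, both sides of (2) vanish and (3) is immediate. For any other arc, $F_e^+$ vanishes up to time $\ell_u(0)$. So the maximum defining $T_e(\ell_u(\phi))$ may be restricted to $\vartheta\in[\ell_u(0),\ell_u(\phi)]=\ell_u([0,\phi])$. This gives (2).

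We will often use (2) in the following form. For $\alpha\le\phi$,

$$y_e(\phi)=\max\Big\{y_e(\alpha)+\frac{x_e(\phi)-x_e(\alpha)}{\nu_e},\ \max_{\alpha\le\psi\le\phi}\Big(\ell_u(\psi)+\tau_e+\frac{x_e(\phi)-x_e(\psi)}{\nu_e}\Big)\Big\}. \tag{5}$$

In (3), the inequality "$\ge$" is clear, and equality holds for active arcs. Suppose $e$ is inactive for $\phi$. Let $\alpha$ be the last earlier particle for which $e$ is active, or $\alpha=0$ if there is none. By (N), $x_e$ is constant on $[\alpha,\phi]$, so (5) gives $y_e(\phi)=\max\{y_e(\alpha),\ell_u(\phi)+\tau_e\}$. Finally, $y_e(\alpha)$ equals $\ell_v(\alpha)$ or $\ell_u(0)+\tau_e$, and (3) follows from the monotonicity of the labels. ∎

### B.2 Proof of Lemma 5

Let $H$ be a rooted acyclic subgraph of $G^+$ that is not a cactus. For a node $p$, let $B_p$ be the set of nodes reachable from $p$ in $H$. We first find a node $p\ne s_0$ such that at least three arcs of $H$ enter $B_p$.

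Order the nodes topologically. Let $v$ be the first node for which the subgraph induced by the nodes up to $v$ is not a cactus, and let $H'$ be the cactus induced by the nodes before $v$. Then $v$ has at least two entering arcs. If it has three or more, take $p=v$.

Otherwise let $uv$ and $u'v$ be the two arcs. The nodes $u$ and $u'$ are distinct and are not joined by a path of bridges in $H'$, since otherwise adding $v$ would preserve the cactus property. So there is a cycle $C$ of $H'$ with $u\in K_p$ and $u'\in K_q$ for distinct nodes $p,q$ of $C$. By acyclicity and symmetry we may assume $q\notin B_p$.

Let $s_0\in K_\rho$. All nodes of $C$ are reachable from $\rho$, so $p\ne\rho$. Every path from $s_0$ to $u$ passes through $p$, which gives $u,v\in B_p$. Every path from $p$ to $u'$ would pass through $q$, which gives $u'\notin B_p$. Thus $u'v$ enters $B_p$. Moreover, $C$ has nodes inside and outside $B_p$, so at least two of its arcs cross the boundary of $B_p$. Both enter $B_p$, since no arc of $H$ leaves it. This gives three entering arcs.

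Next we ensure that $p$ is not a source. If $n=1$, only one arc enters $B_{s_1}$, so $p\ne s_1$. If $n\ge2$ and $p$ is a source, then its unique leaving arc $pp'$ belongs to $H$. Replacing $p$ by $p'$ merely exchanges the entering arc $s_0p$ for $pp'$.

Now $B=B_p$ contains no source. Every path of $H$ to a node of $A=V\setminus B$ avoids $B$. One of the arcs entering $B$ has head $p$, because $H$ is rooted and acyclic. This arc and two further entering arcs form a trident with $A$ and $B$. ∎

### B.3 Proof of Theorem 6

Let $(x,\ell)$ be the given Nash flow and $(\tilde x,\tilde\ell)$ another one. For particle $0$, both labelings are the distances with respect to $\tau$. By continuity, it suffices to show that agreement of the labels at a particle $\phi_0$ implies agreement on some interval $I=[\phi_0,\phi_1]$ with $\phi_1>\phi_0$.

By (3), both flows have the same exit times and the same network $H=H_{\phi_0}$ at $\phi_0$. Call $e=uv$ *queued* if $y_e(\phi_0)>\ell_u(\phi_0)+\tau_e$. Choose $I$ so short that, in both flows, all arcs outside $H$ stay inactive and all queued arcs keep this strict inequality.

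By (D) and (N), the increments of $x-\tilde x$ on $I$ form circulations in the cactus $H$. They therefore vanish on bridges and are constant along each cycle, up to the sign given by the direction of the arc.

We show $\ell_v=\tilde\ell_v$ on $I$ by induction along a topological order of $H$. For the head of a bridge, this follows from (5) and Lemma 13. It remains to treat a cycle $C$ consisting of two paths $P$ and $Q$ from $\rho$ to $w$, given that $\ell_\rho=\tilde\ell_\rho$ on $I$.

**Step 1: A record particle.** Suppose the labels on $C$ differ at some $\beta\in I$. Let $\alpha\in[\phi_0,\beta)$ be the last particle before $\beta$ at which all labels on $C$ agree. By (3), the exit times on $C$ agree at $\alpha$ as well. Define

$$\xi(\psi)=(x_e-\tilde x_e)(\psi)-(x_e-\tilde x_e)(\alpha)\qquad\text{for }e\in P.$$

This does not depend on $e$, and the same expression for $e\in Q$ equals $-\xi(\psi)$.

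If $\xi$ vanished on $[\alpha,\beta]$, applying (5) along both paths would show that the labels agree at $\beta$. After possibly exchanging $P$ and $Q$, we may thus assume that $\xi$ takes a positive value.

The running maximum $\bar\xi(\psi)=\max_{[\alpha,\psi]}\xi$ is Lipschitz and not constant, so its derivative is positive on a set of positive measure. Choose $\phi\in(\alpha,\beta)$ in this set such that all $x_e$ and $\tilde x_e$ are differentiable at $\phi$ and the conclusion of (N) holds there for both flows. Then $\xi(\phi)=\bar\xi(\phi)$ and $\xi'(\phi)=\bar\xi'(\phi)>0$, and

$$M:=\xi(\phi)>\xi(\psi)\quad\text{for all }\psi\in[\alpha,\phi).$$

In particular, $M>0$.

**Step 2: Comparing exit times along a route.** Number the arcs of $P$ by $1,\dots,k$, and write $x_j$, $y_j$, $\tau_j$ and $h_j=1/\nu_j$ for their data. Put $y_0=\ell_\rho$. By Lemma 13, $y_{j-1}$ is the label of the tail of arc $j$ throughout $I$. The same notation with tildes refers to the second flow.

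Let $g_0=0$. Put $g_j=h_j$ if arc $j$ is queued, and $g_j=\max\{g_{j-1},h_j\}$ otherwise. We claim the following for $j=0,\dots,k$.

- **(a)** If $j\ge1$, then $y_j-g_jx_j$ and $\tilde y_j-g_j\tilde x_j$ are nondecreasing on $I$.
- **(b)** $y_j(\psi)-\tilde y_j(\psi)\ge g_j(\xi(\psi)-M)$ for all $\psi\in[\alpha,\phi]$.
- **(c)** If $y_j(\phi)=\tilde y_j(\phi)$, then this value is $\ell_\rho(\phi)+\tau_1+\dots+\tau_j$.

All three are trivial for $j=0$. For the induction step there are three cases.

*Case 1: Arc $j$ is queued.* By (2), the functions $y_j-h_jx_j$ and $\tilde y_j-h_j\tilde x_j$ are constant on $I$. This gives (a) and $y_j-\tilde y_j=h_j\xi$. Since $M>0$, (b) holds and (c) is vacuous.

*Case 2: Arc $j$ is not queued and $h_j\le g_{j-1}$.* Then $j\ge2$. Arc $j-1$ is the only arc of $H$ entering the tail of arc $j$, so $x_{j-1}-x_j$ is nondecreasing on $I$ by (D). By (a) for $j-1$, the function $y_{j-1}-g_{j-1}x_j$ is nondecreasing, and hence so is $y_{j-1}-h_jx_j$.

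As arc $j$ has no queue at $\phi_0$, formula (5) started at $\phi_0$ gives $y_j=y_{j-1}+\tau_j$ on $I$. The same holds in the second flow. Thus (a), (b) and (c) are inherited from $j-1$.

*Case 3: Arc $j$ is not queued and $h_j>g_{j-1}$.* Here $g_j=h_j$, and (a) follows from (2). For $\psi\in[\alpha,\phi]$, take a term attaining the maximum in (5) for $\tilde y_j(\psi)$, and use the corresponding term as a lower bound for $y_j(\psi)$. If it is the first term, then

$$y_j(\psi)-\tilde y_j(\psi)\ge h_j\xi(\psi).$$

Otherwise it belongs to some particle $\chi\in[\alpha,\psi]$, and (b) for $j-1$ yields

$$\begin{aligned}y_j(\psi)-\tilde y_j(\psi)&\ge y_{j-1}(\chi)-\tilde y_{j-1}(\chi)+h_j(\xi(\psi)-\xi(\chi))\\&\ge h_j(\xi(\psi)-M)+(h_j-g_{j-1})(M-\xi(\chi)).\end{aligned}$$

Either bound implies (b).

For $\psi=\phi$, both bounds are strictly positive unless we are in the second situation with $\chi=\phi$. In that situation $\tilde y_j(\phi)=\tilde y_{j-1}(\phi)+\tau_j$ and

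$$y_j(\phi)-\tilde y_j(\phi)\ge y_{j-1}(\phi)-\tilde y_{j-1}(\phi)\ge0.$$

So (c) follows from (c) for $j-1$. This proves the claim.

**Step 3: The contradiction.** Let $y_P$ and $y_Q$ denote the exit times of $\phi$ from the last arcs of $P$ and $Q$. By (b), $y_P\ge\tilde y_P$. Step 2 also applies to $Q$ with the two flows exchanged, and gives $\tilde y_Q\ge y_Q$.

Since $\xi'(\phi)>0$, the last arc of $P$ has $x_e'(\phi)>0$ and the last arc of $Q$ has $\tilde x_e'(\phi)>0$. These arcs are therefore active in the respective flows, and

$$y_P\le y_Q\le\tilde y_Q\le\tilde y_P\le y_P.$$

All four values coincide. By (c), particle $\phi$ meets no queue on $P$ or $Q$ in either flow. Hence all labels on $C$ agree at $\phi$, which contradicts the choice of $\alpha$. ∎

### B.4 Proof of Lemma 9

Let $\Pi\zeta=\lambda\zeta$ with $|\lambda|>1$ and $\xi^*=\operatorname{Re}\zeta$. The vectors $\xi^{(j)}=\operatorname{Re}(\lambda^{-j}\zeta)$ satisfy $\Pi\xi^{(j+1)}=\xi^{(j)}$ and have norm $O(|\lambda|^{-j})$.

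Join $\xi^{(j+1)}$ to $\xi^{(j)}$ by the eight straight steps given by the factors of $\Pi$. Together these steps form a polygonal path of finite length from $0$ to $\xi^*$. Along this path, let $m_i$ be the total increase of $\xi_i$ so far and $\tilde m_i$ its total decrease. Then $\xi=m-\tilde m$. Define $z$ and $\tilde z$ as in property 1.

The coordinate $\xi_i$ changes only during a step $\Pi_i$. During such a step, $Z_i\Delta(\xi)$ is an increasing function of $\xi_i$ and ends at $0$. If $\xi_i$ increases, then $Z_i\Delta(\xi)\le0$ throughout the step, so $z_i=0$. If $\xi_i$ decreases, then $\tilde z_i=0$. This gives property 2 for every monotone smooth parametrization.

It remains to choose one. Cut each step at the points where one of the $n+3$ gaps changes sign. After adding trivial segments, each round of eight steps consists of $N=8(n+4)$ segments, and $Y=(m,\tilde m,z,\tilde z)$ is affine on each of them. Number the segments backwards from the end. On segment $k$, the vector $Y$ changes by $O(|\lambda|^{-k/N})$.

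Fix a nondecreasing $C^\infty$ map of $[0,1]$ onto itself that is constant near both ends. Use it to traverse segment $k$ during the interval $[\Theta/(k+1),\Theta/k]$. Put $Y(0)=0$ and keep $Y$ constant after $\Theta$. On the $k$-th interval, the $j$-th derivative of $Y$ is bounded by

$$C_j\,|\lambda|^{-k/N}\big(k(k+1)/\Theta\big)^j\qquad(j\ge0),$$

with $C_j$ independent of $k$ and $\Theta$. For fixed $j$, this bound tends to $0$ as $k\to\infty$. Hence $Y$ is $C^\infty$ at $0$ as well, and property 3 holds. ∎

### B.5 Proof of Theorem 10

We use the instance of Section 5 and the functions of Lemma 9. We parametrize the particles by $\theta=\phi/(nr)$, and derivatives refer to $\theta$. The conditions of Lemma 14 are not affected by this change of scale.

**Labels.** A vector in $\mathbb R^W$ is determined by its gaps and the sum of its source entries. Define $\ell$ and $\tilde\ell$ by

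$$Z\ell=z,\qquad Z\tilde\ell=\tilde z,\qquad\sum_i\ell_{s_i}=\sum_i\tilde\ell_{s_i}=n\theta,$$

and give every other node the label of the root of its tree. Since $z-\tilde z=Z\Delta(\xi)$ and $\sum_i\Delta_{s_i}=0$, we have

$$\ell-\tilde\ell=\Delta(\xi)\quad\text{on }W. \tag{6}$$

Every label equals $\theta$ plus a fixed linear function of $z$ or $\tilde z$. So all labels vanish at $0$ and have derivative $1+O(1/\Theta)$. Their differences are bounded independently of $\Theta$, and we choose $L$ larger than this bound.

We now describe the first flow. The second is obtained by putting tildes on $\ell$ and $m$.

**Flows and demands.** The source arc into $s_i$ carries $r\ell_{s_i}$, and the six new arcs carry the flows listed in Section 5. The flow on the first arc of $e_j$ is brought to its tail along the tree path from $\sigma_j$. Define

$$D_a=19\ell_a-m_1-18\ell_p+m_2,\qquad D_b=90\ell_b-m_3,\qquad D_c=90\ell_c-m_4,$$

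$$D_B=18\ell_p-m_2+m_3+m_4.$$

Let $D_{s_i}$ be $r\ell_{s_i}$ minus the flows on the first arcs of those $e_j$ with $\sigma_j=s_i$.

Each of $w_0,w_1,w_2$ receives the demand $D_B/3$, and these demands are added if nodes coincide. Inside $B$, we send $D_B/3-m_3$ along the tree path from $p$ to $w_1$, and $D_B/3-m_4$ along the tree path from $p$ to $w_2$. All other demands and flows are zero.

Then (D) holds and $\sum_vD_v=nr\theta=\phi$. By (4) and (6), both flows have the same demands.

Up to errors $O(1/\Theta)$, the derivatives of $D_a,D_b,D_c,D_B$ are $1,90,90,18$, and the derivative of each $D_{s_i}$ is a constant that is at least $r-199\ge1$. For large $\Theta$ we thus obtain a demand profile $d$. It differs from a constant profile $d^\circ$, independent of $\Theta$, by a fixed linear function of $Y'$. By Lemma 9, it satisfies the first assertion of the theorem once $\Theta$ is large enough.

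**Equilibrium conditions.** For large $\Theta$ all cumulative flows are nondecreasing. This includes the two path flows inside $B$, whose derivatives are $6+O(1/\Theta)$. We check the arc conditions of Lemma 14.

- The two arcs of $e_0$ are bottlenecks. Their label differences are $z_1,z_2\ge0$, their functions $\nu_e\ell_v-x_e$ are $m_1,m_2$, and $m_1'z_1=m_2'z_2=0$.
- The first arcs of $e_1$ and $e_2$ are bottlenecks with $\nu_e\ell_v-x_e\equiv0$. Indeed, nonnegativity of the gaps gives $\ell_{\sigma_j}\le\ell_{s_1}\le\ell_a\le\ell_p\le\min\{\ell_b,\ell_c\}$.
- The second arcs of $e_1$ and $e_2$ are uncongested. Their flow rates are $O(1/\Theta)$, their tail labels exceed their head labels by $z_3,z_4\ge0$, and $m_3'z_3=m_4'z_4=0$.
- Tree arcs are uncongested and have equal labels at both ends. Their flow rates are at most $199+O(1/\Theta)$ and their capacity is $200$.
- All other arcs carry no flow and are uncongested by the choice of $L$.

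Each of $a,p,b,c$ is entered by a bottleneck, and every other node except the sources is entered by a tree arc. So Lemma 14 yields a Nash flow over time, and the same argument applies to the second flow. All functions involved are $C^\infty$.

Finally, for $\theta\ge\Theta$, equation (6) gives $\ell-\tilde\ell=\Delta(\xi^*)$. Since $\xi^*\ne0$, this vector is nonzero at one of the sinks $a,p,b,c$. Its absolute value there is the required $\gamma$, which does not depend on $\Theta$. ∎

### B.6 Proof of Theorem 12

It remains to prove the two cactus criteria.

Suppose $G$ contains a trident. The source arcs, spanning out-trees of $A$ and $B$, and the arc $e_0$ together form a tree in $G^+$. Adding $e_1$ and $e_2$ closes two different undirected cycles through $e_0$, so $G^+$ is not a cactus. The subgraph just described has no directed cycle and hence contains no antiparallel pair. If $G$ is two-way, its street graph is therefore not a cactus either.

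Conversely, suppose $G$ has no trident. If $G$ is acyclic, apply Lemma 5 to $G^+$ itself. If $G$ is two-way, order the nodes of $G^+$ by a breadth-first search from $s_0$ and keep the arcs that point forward. These include all source arcs, all arcs leaving sources, and one arc of each antiparallel pair. They form a rooted acyclic subgraph whose underlying graph is the street graph. By Lemma 5, this is a cactus. ∎
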